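# Pairwise Switches in Non-Stationary Bandits: Minimax Regret With and Without Separated Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

Trovò, Paladino, Restelli, and Gatti (2020) analyse Sliding-Window Thompson Sampling (SW-TS) using an assumption that keeps all pairs of arms apart, and a count of how often two arms exchange places. We determine how small the dynamic regret can be made with this information. Consider $K\ge2$ Bernoulli arms whose means undergo at most $P\ge2$ pairwise switches in $N$ rounds, every pair being counted separately.

Suppose that the means always stay at least $\Delta$ apart, where $\Delta\le 1/(16K)$, and that $N/\log^2N\ge PK^2/\Delta^4$. Then the minimax regret is $\Theta(\sqrt{NP\log\min\{K,P\}})$, with universal constants. On the same class, SW-TS has worst-case regret $\Omega(\sqrt{NPK})$ for every window length.

If the means may be arbitrarily close and $N\ge8K$, the minimax regret is $\min\{N,\sqrt{N(P+K\sqrt P)}\}$, up to a power of $\log N$. This lower bound holds even if the best arm always leads by $1/4$, and the upper bound needs no knowledge of $P$.

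## 1. Introduction

In a Multi-Armed Bandit (MAB) problem, a learner repeatedly picks one of $K$ arms and sees only the reward of that arm. When the expected rewards move over time, a discarded arm may become the best one, so exploration never ends. With a large catalogue of prices or advertisements, it matters how the cost of this exploration grows with $K$.

Trovò et al. (2020) address non-stationarity with SW-TS, which runs Thompson Sampling on the last $\tau$ observations. Two ingredients of their analysis concern the entire ranking of the arms. Their Assumption 3 limits the number of rounds in which *any* two arms are close, even two bad ones. Their Corollaries 3, 4, 6 and 7 are organised by the number $P$ of times that *any* two arms switch.

Neither ingredient is used to reduce exploration, and their bounds charge all $K$ arms in every window. Yet an arm with $r$ arms above it needs $r$ switches to reach the top, so it should need less attention than the runner-up. We determine how much can be saved. For $K,P\ge2$, our contributions are as follows:

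- If all means stay $\Delta$ apart, with $\Delta\le1/(16K)$ and $N/\log^2N\ge PK^2/\Delta^4$, the minimax regret is $\Theta(\sqrt{NP\log\min\{K,P\}})$ (Theorems 1 and 4). The factor $\sqrt K$ of the known bounds can thus be replaced by the square root of a logarithm, and by nothing smaller.
- On these instances SW-TS has worst-case regret $\Omega(\sqrt{NPK})$, whatever its window (Theorem 3). No sharper analysis or tuning of SW-TS closes the gap.
- Without separation, and for $N\ge 8K$, the minimax regret is $\min\{N,\sqrt{N(P+K\sqrt P)}\}$ up to a factor $O(\log^{11/2}N)$ (Theorems 2 and 5). The lower bound needs only near-ties among suboptimal arms. Separating those arms, which looks irrelevant to the regret, is therefore worth a polynomial factor when $P\le K^{2-\varepsilon}$.

Trovò et al. count the rounds in which some pair switches, whereas we count the switching pairs. In the instances of Theorems 1–3 the two counts coincide, so those theorems hold under either definition. The upper bounds require our count and are false for the other (Remark 1).

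## 2. Related Works

Garivier and Moulines (2008) analyse sliding-window UCB under abrupt changes. They also prove a $\sqrt N$ lower bound by hiding a change in a rarely explored window, and our Lemma 1 is a weighted form of their argument. The separation assumption originates with Combes and Proutiere (2014). Fiandri, Metelli, and Trovò (2024) report errors in the original analysis of SW-TS and give corrected upper bounds. We rely on neither analysis. Mendelson and Tadmor (2025) prove lower bounds for sliding-window UCB by exploiting the inertia of old samples, an effect that we also use in Theorem 3.

The best general guarantees that we know of are $\tilde O(\sqrt{K(S+1)N})$. Here $S$ counts distribution changes (Auer, Gajane, & Ortner, 2019), changes of the best arm (Abbasi-Yadkori, György, & Lazić, 2023), or significant shifts (Suk & Kpotufe, 2022). In terms of $P$ these give $\tilde O(\sqrt{KPN})$, which Theorems 4 and 5 improve when $K$ and $P$ are large. The comparison is not instance by instance, since $P$ can be far larger than $S$.

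Two other works aim to reduce the dependence on $K$. Zheng, Luo, Diakonikolas, and Wang (2019) assume sparse losses and few distinct comparator arms. Levy, Touitou, and Rosenberg (2026) assume a known partition of the arms into classes with separate change budgets. We assume neither.

We borrow several tools:

- Restarted one-sided sequential tests go back to Page (1954). Chen and Frazier (2017) use random-walk duels in bandits, and Lemma 2 is the classical count of ladder epochs (Feller, 1971).
- Randomly scheduled checks at all time scales are due to Auer et al. (2019).
- Algorithm 2 is a randomised, noisy version of the kinetic tournament of Basch, Guibas, and Hershberger (1999).
- Theorem 2 uses a move-to-front list (Sleator & Tarjan, 1985). Rankings that evolve by adjacent swaps are studied, with exact comparisons, by Anagnostopoulos, Kumar, Mahdian, and Upfal (2011).

## 3. Problem Formulation

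There are $K\ge2$ arms and a known horizon $N\ge2$. An instance is an array of means $\mu_{i,t}\in[0,1]$, fixed in advance. At round $t$, a possibly randomised policy $\mathfrak U$ plays arm $i_t$ and observes a fresh reward $X_t\sim Be(\mu_{i_t,t})$. Its dynamic pseudo-regret is
$$\overline R_N(\mathfrak U)=\mathbb E\sum_{t=1}^N\big(\max_i\mu_{i,t}-\mu_{i_t,t}\big).$$

At each round we rank the arms by their means, breaking ties by index, and call the first one $i^*_t$. A **switch** is a pair $(t,\{i,j\})$ such that $i$ and $j$ are ordered differently at rounds $t$ and $t+1$. Following Trovò et al., let
$$\mathcal F_{\Delta,N}=\{t\le N:\ |\mu_{i,t}-\mu_{j,t}|<\Delta\text{ for some }i\ne j\}.$$
Their Assumption 3 asks that $|\mathcal F_{\Delta,N}|\le F\Delta N^\beta$ for all $\Delta<\Delta_0$.

We consider two classes:

- $\mathcal E(P)$ contains all instances with at most $P$ switches. The means may otherwise move arbitrarily.
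- $\mathcal E(P,\Delta)$ contains the *separated* instances of $\mathcal E(P)$, those with $\mathcal F_{\Delta,N}=\emptyset$.

An instance is **elementary** if its means are always distinct and every round at which some mean changes carries exactly one switch. It is then an abruptly changing instance in the sense of Trovò et al. Its number of breakpoints, their switch count and our switch count are all equal.

We write $H_q=\sum_{r=1}^q1/r$ and
$$H=H_{\min\{K-1,P\}}.$$
For $P\ge2$ we have $H=\Theta(\log\min\{K,P\})$. The symbols $c$, $C$ and $O(\cdot)$ involve only positive universal constants.

## 4. Lower Bounds

The results of this section are proved in Appendix B.

### 4.1 Separated Setting

**Theorem 1.** *Let $P\ge2$ and $N\ge64PK^2$. For every policy $\mathfrak U$ there is an elementary instance in $\mathcal E(P,\frac1{16K})$ on which*
$$\overline R_N(\mathfrak U)\ge\frac{\sqrt{NPH}}{1024}.$$

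The construction cuts time into phases. In each phase, the arm with $r$ arms above it visits the top with probability of order $r^{-2}$, for a time proportional to $r$. The expected number of switches and the regret of a phase then both contain a harmonic sum.

### 4.2 Unseparated Setting

**Theorem 2.** *Let $P\ge2$ and $N\ge8K$. For every policy $\mathfrak U$ there is an elementary instance in $\mathcal E(P)$, whose best arm always leads by at least $1/4$, on which*
$$\overline R_N(\mathfrak U)\ge c\min\Big\{N,\sqrt{N(P+K\sqrt P)}\Big\}.$$

If the suboptimal arms are nearly tied, the environment can secretly order them by the time at which they will first become best. The $j$-th newcomer then needs only about $j$ switches, while the learner must search for it among all arms.

**Remark 1.** If one counts only the rounds that contain a switch, an arm can pass all the others at unit cost. For $P\ge2$ and $N\ge4KP$, every policy then has regret at least $c\sqrt{NPK}$ on some $\frac1{16K}$-separated instance with at most $P$ such rounds.

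### 4.3 Sliding-Window Thompson Sampling

At round $t$, let $T_i$ and $S_i$ be the numbers of pulls and successes of arm $i$ in the last $\min\{\tau,t-1\}$ rounds. SW-TS draws $\vartheta_i\sim\mathrm{Beta}(S_i+1,T_i-S_i+1)$ independently and plays the arm with the largest draw.

**Theorem 3.** *For all $K$, $N$, $P\ge1$ and $\tau\ge1$, there is an elementary instance in $\mathcal E(P,\frac1{16K})$ on which SW-TS with window $\tau$ has regret at least $c\min\{N,\sqrt{NPK}\}$.*

## 5. Matching Algorithms

### 5.1 The Algorithm for the Separated Setting

The first algorithm learns the whole ranking, then checks the arm in position $r$ at a rate proportional to $1/r$. Given $P\ge1$ and $\Delta\in(0,1]$, set
$$q=\min\{K-1,P\},\qquad n=\Big\lceil\frac{1000\log N}{\Delta^2}\Big\rceil,\qquad\gamma=\min\Big\{2\sqrt{\frac P{NH}},\ \frac1{2nH}\Big\}.$$

**Algorithm 1 (Harmonic Probing).** Alternate the following steps until round $N$.

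1. *Ranking.*
   - Play uniformly random arms in blocks of $Kn$ rounds. After each block, let $\hat\mu_i$ be the reward collected by arm $i$ in that block, divided by $n$.
   - Stop at the first block whose estimates are pairwise at least $\Delta/2$ apart.
   - Give the arms positions $0,\dots,K-1$ by decreasing estimate. The arm $z$ in position $0$ is the *leader*.
2. *Monitoring.* At each round:
   - Draw at most one position, choosing $r\in\{1,\dots,q\}$ with probability $\gamma/r$. If one is drawn, discard any running probe and start a *probe* of the arm $x$ in that position, with a counter set to $0$.
   - If no probe is running, play $z$. Otherwise toss a fair coin. On heads, play $x$ and add the reward to the counter. On tails, play $z$ and subtract the reward.
   - End the probe if its counter is $-1$ or it has lasted $n$ rounds. If it has lasted $n$ rounds and its counter is at least $\Delta n/8$, raise an *alarm* and return to Step 1.

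### 5.2 Finite-Time Analysis in the Separated Setting

**Theorem 4.** *On every instance in $\mathcal E(P)$, Algorithm 1 with inputs $P$ and $\Delta$ satisfies*
$$\overline R_N(\mathfrak U)\le4\sqrt{NPH}+8|\mathcal F_{\Delta,N}|+C\,\frac{PK\log N}{\Delta^2}.$$

The proof is in Appendix C. The leading term contains neither $\Delta$ nor $\log N$, and no bound on the drift or on the number of breakpoints is needed. Theorems 1 and 4 immediately give our main result.

**Corollary 1.** *If $P\ge2$, $\Delta\le\frac1{16K}$ and $N/\log^2N\ge PK^2/\Delta^4$, then*
$$\inf_{\mathfrak U}\ \sup_{\mathcal E(P,\Delta)}\overline R_N(\mathfrak U)=\Theta\Big(\sqrt{NP\log\min\{K,P\}}\Big).$$

By Theorem 3, SW-TS misses this rate by a factor of at least $c\sqrt{K/H}$. The rate persists if near-ties are allowed as in Assumption 3 of Trovò et al., provided $\beta$ is not too large.

**Corollary 2.** *Fix $K$, $F>0$, $0<\Delta_0\le\frac1{16K}$, $\alpha\in[0,1)$ and $0\le\beta<\frac{3+\alpha}4$. Let $P=\lceil2N^\alpha\rceil$. For all large $N$, the minimax regret over the instances of $\mathcal E(P)$ that satisfy Assumption 3 lies between $\sqrt{NPH}/1024$ and $5\sqrt{NPH}$.*

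### 5.3 The Algorithm for the Unseparated Setting

Without separation, the ranking cannot be learned. The second algorithm instead splits the arms at random into nested groups, each with a champion. With $2^k$ possible groups, a given switch falls inside a group with probability $2^{-k}$. This offsets the cost of watching $2^k$ champions.

Let $J=\lfloor\log_2N\rfloor+1$, $\lambda_j=3\sqrt{J2^j}$ and $W_s=4^s+K2^s$.

**Algorithm 2 (Random Tournament).** Run stages $s=0,1,\dots$ until round $N$. If $W_s\ge N$, play arm 1 for all remaining rounds. Otherwise set $\gamma=\sqrt{W_s/N}$ and $Z=0$, and proceed as follows.

1. *Groups.*
   - Give each arm $s$ fresh random bits. For $0\le k\le s$, the level-$k$ groups are the nonempty classes of arms sharing their first $k$ bits. The level-$(s+1)$ groups are the singletons. Groups at different levels are regarded as distinct.
   - Each group $v$ has a champion $\chi(v)\in v$, initially arbitrary. The *leader* $z_t$ is the champion of the level-0 group at the start of round $t$.
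   - Put $m_k=2^{k+1}$ for $k<s$ and $m_s=K$, so that there are at most $m_k$ groups at level $k+1$.
2. *Opening tests.*
   - For $j\ge0$ with $2^j\le\gamma^{-2}$, the *slots* of scale $j$ are the intervals $\{(a-1)2^j+1,\dots,a2^j\}$ contained in $\{1,\dots,N\}$.
   - At the start of each slot, open a test of scale $j$ with probability $\gamma2^{j/2}$.
   - To open it, draw $k$ uniformly from $\{0,\dots,s\}$ and a uniform group $u$ of level $k+1$. The test takes place at the level-$k$ group $v\supseteq u$. It has challenger $x=\chi(u)$, holder $y=\chi(v)$, and counters $A=B=0$.
3. *Playing.* At each round draw $j$ uniformly from $\{0,\dots,J-1\}$. If no test of scale $j$ is open, play $z_t$. Otherwise do one of the following, each with probability $1/3$:
   - play $x$, add $X_t$ to $A$ and subtract it from $B$;
   - play $y$ and subtract $X_t$ from $A$;
   - play $z_t$ and add $X_t$ to $B$.
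4. *Closing tests.* If $A\ge\lambda_j$, the test is *won*: set $\chi(v)=x$, add $m_k$ to $Z$, and close all tests at $v$. A test also closes if $B\ge3J\lambda_j$ or its slot ends.
5. *Ending the stage.* When $Z\ge20JW_s$, close all tests and start the next stage.

### 5.4 Finite-Time Analysis in the Unseparated Setting

**Theorem 5.** *Algorithm 2 uses only $N$ and $K$. For every $P\ge1$ and every instance in $\mathcal E(P)$, it satisfies*
$$\overline R_N(\mathfrak U)\le C\sqrt{N(P+K\sqrt P)}\,\log^{11/2}N.$$

The proof is in Appendix D. With the trivial bound $N$, this matches Theorem 2 up to the logarithmic factor. Below that trivial bound, the rate is $\sqrt{NK}\,P^{1/4}$ for $P\le K^2$ and $\sqrt{NP}$ for $P\ge K^2$.

## 6. Conclusions and Future Work

When switches are counted pair by pair, the regret of SW-TS can be improved by a polynomial factor in the number of arms. For separated arms and long horizons, the limit of improvement is $\sqrt{NP\log\min\{K,P\}}$, up to constants. For arbitrary arms it is $\min\{N,\sqrt{N(P+K\sqrt P)}\}$, up to logarithms.

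Three questions remain open. Corollary 1 needs a horizon of order at least $PK^6$, and we have not determined the separated rate for shorter horizons. Algorithm 1 takes $P$ and $\Delta$ as inputs, and we do not know whether its rate is attainable without them. Finally, the logarithmic gap between Theorems 2 and 5 remains.

## Appendix A. Preliminaries

We realise the rewards as $X_t=\mathbb 1\{U_t\le\mu_{i_t,t}\}$, with independent uniform variables $U_t$. All coins of the algorithms are drawn in advance.

For the lower bounds, fix *base means* equal to $1/2$ for arm 1 and at most $1/4$ for the other arms. An *excursion* of arm $i\ne1$ in an interval changes only the mean of arm $i$, and only inside the interval. It gives that mean the value $3/4$ in at least half of the interval's rounds.

**Lemma 1.** *Consider a phase of $L$ rounds, a set $\mathcal A\subseteq\{2,\dots,K\}$, and positive integers $\ell_i\le L$ with $\sum_{i\in\mathcal A}L/\ell_i^2\le1/2$. Independently of the past, select at most one arm, choosing $i$ with probability $L/\ell_i^2$. The selected arm makes an excursion in one of $n_i=\lfloor L/\ell_i\rfloor$ fixed disjoint intervals of length $\ell_i$, chosen uniformly. For every policy and every past, the expected regret in the phase is at least $\frac18\sum_{i\in\mathcal A}n_i$.*

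*Proof.* Let $e_i$ be the expected number of pulls of arm $i$ in the phase when no arm is selected. That case has probability at least $1/2$ and contributes at least $\sum_ie_i/8$.

An excursion has no effect on the observations until arm $i$ is pulled in its interval. The probability that this never happens is therefore the same with and without the excursion. Averaged over the intervals, it is at least $(1-e_i/n_i)_+$. On that event the regret is at least $\ell_i/8$. Since $(L/\ell_i^2)\ell_i\ge n_i$, the total is at least
$$\frac18\sum_{i\in\mathcal A}\big[e_i+n_i(1-e_i/n_i)_+\big]\ge\frac18\sum_{i\in\mathcal A}n_i.\qquad\square$$

**Lemma 2.** *Let $Y_a,\dots,Y_b$ be random variables with values in $\{-1,0,1\}$. For $a\le t\le b-n+1$, let $p_t$ be the probability that $Y_t+\dots+Y_u\ge0$ for all $t\le u\le t+n-1$. Then*
$$\sum_{t=a}^{b-n+1}p_t\ge\sum_{t=a}^b\mathbb E Y_t-n.$$

*Proof.* Let $V_u=Y_a+\dots+Y_u$, with $V_{a-1}=0$. For each integer $0\le l<V_b$, take the last $u$ with $V_u\le l$. Then $u<b$ and $V_u=l$, and all partial sums starting at $u+1$ are positive. This gives at least $V_b$ distinct starting points, of which fewer than $n$ exceed $b-n+1$. Take expectations. $\square$

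## Appendix B. Lower Bounds: Proofs

For Theorems 1 and 2, it suffices to bound the regret averaged over a random instance.

### Proof of Theorem 1

Give each arm $i\ge2$ the base mean $b_i=(K+1-i)/(4K)$. Set
$$q'=\min\{K-1,\lceil P/4\rceil\},\qquad\Phi=\lfloor P/H_{q'}\rfloor,\qquad L=\lfloor N/\Phi\rfloor.$$
Then $1\le\Phi\le P$ and $L\ge64K^2$. Use $\Phi$ phases of length $L$, and the base means afterwards.

For $1\le r\le q'$, arm $r+1$ has interval length $\ell_{r+1}=4r\lceil\sqrt L\rceil\le8r\sqrt L\le L$. Its selection probability is at most $1/(16r^2)$, so Lemma 1 applies. Moreover $n_{r+1}\ge\sqrt L/(16r)$.

In an excursion, arm $r+1$ spends one round at each of the values $b_r+\frac1{8K},\dots,b_2+\frac1{8K}$, and then moves to $3/4$. It retraces these steps so as to be back at its base mean in the last round of the interval. It stays at $3/4$ for at least $\ell_{r+1}-2r\ge\ell_{r+1}/2$ rounds. Every move passes exactly one arm, so the excursion uses $2r$ switches. All means stay at least $1/(8K)$ apart.

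Call a phase *active* if the earlier excursions used at most $P-2q'$ switches. Apply the random selection of Lemma 1 in the active phases only. The resulting instance is elementary and has at most $P$ switches.

A phase uses at most $\sum_r2r/(16r^2)=H_{q'}/8$ switches in expectation, so all phases together use at most $P/8$. A phase is inactive only after at least $P-2q'+1\ge(P-1)/2\ge P/4$ switches. By Markov's inequality, each phase is active with probability at least $1/2$. The expected regret is therefore at least
$$\frac\Phi2\cdot\frac18\cdot\frac{\sqrt L\,H_{q'}}{16}\ge\frac{\sqrt{NPH_{q'}}}{512},$$
where we used $L\ge N/(2\Phi)$ and $\Phi\ge P/(2H_{q'})$. Finally, $H\le H_{4q'}\le4H_{q'}$. $\square$

### Proof of Theorem 2

Set
$$\Phi=\min\Big\{\max\big\{\lfloor\sqrt{P/2}\rfloor,\lfloor P/K\rfloor\big\},\ \lfloor N/(8K)\rfloor\Big\}\ge1,\qquad L=\lfloor N/\Phi\rfloor\ge8K.$$

First give all arms $i\ge2$ the base mean $1/4$ and the interval length $\ell=\lceil\sqrt{2KL}\rceil$. We have $4K\le\ell\le2\sqrt{2KL}\le L$ and $L/\ell^2\le1/(2K)$. An excursion jumps to $3/4$ after the first $K$ rounds of its interval and returns in the last round. Applying Lemma 1 independently in $\Phi$ phases gives expected regret at least
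$$\Phi(K-1)\lfloor L/\ell\rfloor/8\ge c\sqrt{NK\Phi}.\tag{1}$$
Since $K\Phi\ge c\min\{N,P+K\sqrt P\}$, this has the required order.

We now break the ties. Draw all excursions in advance. List the arms $2,\dots,K$ in order of their first excursion, with unused arms last. Outside its stay at $3/4$, the arm in place $p$ of the list has mean $1/4-\eta p$, for a small $\eta>0$. During the first $K$ rounds of its interval, a selected arm moves to the front by adjacent transpositions, one per round. It keeps that place when it returns from $3/4$.

At the $j$-th excursion, only previously selected arms precede the selected arm in the list. That excursion thus uses at most $\min\{j-1,K-2\}+2$ switches. The total is at most $\min\{2\Phi^2,K\Phi\}\le P$. The instance is elementary, and its best arm leads by at least $1/4$.

There are finitely many instances and histories, so the averaged regret of $\mathfrak U$ is continuous in $\eta$. For small $\eta$ it is at least half of the bound (1). $\square$

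*Proof of Remark 1.* Use the base means $b_i$ of Theorem 1, the direct jumps leading to (1), and $\Phi=\lfloor P/2\rfloor$. Then $L\ge8K$, each excursion has switches in only two rounds, and (1) applies. $\square$

### Proof of Theorem 3

**The cost of a short window.** Suppose $\tau\le N/2$. Take constant means $\mu_1=1/8$ and $\mu_i=(i-1)/(16K)$ for $i\ge2$. Put $m=\min\{K-1,\tau/4\}$, $\pi_t=\mathbb P(i_t\ne1)$ and $Q=\sum_t\pi_t$.

Fix $t>\tau$ and consider two events:

- fewer than $m$ suboptimal pulls lie in the window;
- fewer than $\tau/2$ rounds $u$ of the window have $U_u\le1/8$.

By Markov's inequality, both hold with probability at least $3/4-\frac1m\sum_{u=t-\tau}^{t-1}\pi_u$. In that case some suboptimal arm is absent from the window, so its draw is uniform. Arm 1 has posterior mean at most $(\tau/2+1)/(3\tau/4+2)\le2/3$, so the uniform draw exceeds $\vartheta_1$ with probability at least $1/3$.

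Summing over $t>\tau$ gives $Q\ge(N-\tau)/4-\tau Q/(3m)$. As $\tau\ge4m$, it follows that $Q\ge(N-\tau)m/(4\tau)$. All gaps are at least $1/16$, so
$$\overline R_N\ge c\min\{N,NK/\tau\}.\tag{2}$$

**The cost of a long window.** Put $w=\min\{\tau,\lfloor N/2\rfloor\}$ and $u=\lfloor w/8\rfloor$. Take $\mu_2=1/2$ and $\mu_i=i/(8K)$ for $i\ge3$. In a *cycle*, arm 1 has mean $1$ for $w$ rounds and then mean $1/4$ for $w$ rounds. Run $\min\{\lceil P/2\rceil,\lfloor N/(2w)\rfloor\}$ cycles and then freeze the means. This makes at most $P$ switches.

Fix a cycle, and let $G$ be the event that arm 1 is pulled at least $3w/4$ times in its first half. Outside $G$, that half has regret at least $w/8$.

Consider any of the first $u$ rounds of the second half. The window contains the last $w$ rounds and lies inside the cycle, since there is only one cycle if $\tau>w$. We use Chebyshev's inequality three times, recalling that $\mathrm{Beta}(a,b)$ has variance at most $1/(4(a+b))$.

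- On $G$, arm 1 has at least $5w/8$ successes and at most $w/8$ failures in the window. For $w\ge24$ its posterior mean is at least $0.8$. Hence $\vartheta_1\le0.7$ has conditional probability $O(1/w)$.
- The quantity $S_2-T_2/2$ is a sum of martingale differences over a fixed interval, with second moment at most $w/2$. It exceeds $u/20$ with probability $O(1/w)$.
- If it does not exceed $u/20$ and $T_2\ge u/2$, arm 2 has posterior mean at most $0.6$. Hence $\vartheta_2\ge0.7$ has conditional probability $O(1/w)$.

Thus $\mathbb P(G,\ T_2\ge u/2,\ i_t=2)=O(1/w)$. During these $u$ rounds arm 2 is pulled at most $u/2+1$ times with $T_2<u/2$, because those pulls stay in the window. Every other arm has gap at least $1/4$. The regret of the cycle is therefore at least
$$\mathbb P(G^c)\,w/8+\mathbb P(G)\,u/8-O(1)\ge w/100,$$
provided $w\ge w_0$ for a universal integer $w_0$. Summing over the cycles gives
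$$\overline R_N\ge c\min\{Pw,N\}.\tag{3}$$

**Conclusion.** If $N<2w_0$, the first round of the constant instance already costs at least $1/32$, which suffices. Otherwise there are three cases:

- If $\tau<w_0$, then (2) gives $cN$.
- If $\tau>N/2$, then (3) gives $cN$.
- If $w_0\le\tau\le N/2$, both bounds apply with $w=\tau$, and $\max\{NK/\tau,P\tau\}\ge\sqrt{NPK}$. $\square$

## Appendix C. Separated Setting: Proofs

### Proof of Theorem 4

We may assume $K\le N$, since otherwise the bound is trivial. Write $f=|\mathcal F_{\Delta,N}|$. An *epoch* is a ranking step together with the monitoring step that follows it.

For arms $x,z$, let $Y_t(x,z)$ be the counter increment that a probe of $x$ against $z$ would receive at round $t$. It is defined from $U_t$ and the fair coin of round $t$, whether or not such a probe runs. These variables are independent over $t$ and have mean $(\mu_{x,t}-\mu_{z,t})/2$.

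Let $\mathcal G$ be the event that both of the following hold:

- Every estimate $\hat\mu_i$ differs from the block average of $\mu_{i,t}$ by less than $\Delta/8$.
- For every probe started at a round $t\le N-n+1$, the sum $Y_t+\dots+Y_{t+n-1}$ differs from its mean by less than $\Delta n/8$.

Given the past, $n\hat\mu_i$ is a sum of independent Bernoulli variables with total variance at most $n$. By Bernstein's inequality, an estimate fails with probability at most $2e^{-\Delta^2n/192}$. By Hoeffding's inequality, a probe fails with probability at most $2e^{-\Delta^2n/128}$. There are at most $N$ of each, so $\mathbb P(\mathcal G^c)\le4N^{-4}$.

On $\mathcal G$, an arm placed ahead of another has the larger mean in some round of the final ranking block. This has two consequences.

**(a)** If the arm in position $r$ is best at a monitoring round, the epoch contains at least $r$ switches. In particular, $r\le q$.

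**(b)** An alarm implies $\mu_{x,t}>\mu_{z,t}$ at some round of the probe, so the epoch contains a switch. Hence there are at most $P+1$ epochs.

We split the regret into three parts.

**Ranking steps.** Suppose a complete block has no switch and at most a quarter of its rounds in $\mathcal F_{\Delta,N}$. Its averages are then at least $3\Delta/4$ apart, so on $\mathcal G$ it ends the ranking step. There are at most $P+1$ last blocks of ranking steps, and at most $P$ blocks with a switch. All other blocks have total length at most $4f$. On $\mathcal G$, ranking therefore takes at most $(2P+1)Kn+4f$ rounds.

**Probes.** In a round of a probe, the conditional mean of $\mu_{z,t}-\mu_{i_t,t}$ is minus the conditional mean of the counter increment. Every counter ends at $-1$ or above. Hence
$$\mathbb E\sum_{t\text{ monitoring}}(\mu_{z,t}-\mu_{i_t,t})\le\mathbb E[\text{number of probes}]\le N\gamma H\le2\sqrt{NPH}.$$

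**The leader.** It remains to bound $D=\sum_{t\text{ monitoring}}(\mu_{i_t^*,t}-\mu_{z,t})$.

Call $t\le N-n+1$ *crowded* if more than half of the rounds $t,\dots,t+n-1$ belong to $\mathcal F_{\Delta,N}$. By double counting, at most $2f$ rounds are crowded.

At a monitoring round $t$, let $r_t$ be the position of $i^*_t$. Let $\mathcal T$ be the set of monitoring rounds $t\le N-n+1$ such that $t$ is not crowded, $1\le r_t\le q$, and the best arm is constant on $t,\dots,t+n-1$. Whether $t\in\mathcal T$ is determined before round $t$.

Let $p_t$ be the probability defined in Lemma 2 for the sequence $Y(i_t^*,z)$. It is a deterministic function of $t$ and $z$.

Cut the monitoring steps into intervals with a constant best arm. On $\mathcal G$ there are at most $2P+1$ of them. Lemma 2 holds for every fixed interval and pair of arms, so we may apply it to each interval in which $z$ is not best. Using (a), on $\mathcal G$ we obtain
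$$D\le2\sum_{t\in\mathcal T}p_t+4f+2n(2P+1).\tag{4}$$

Let $E_t$ be the event that $t\in\mathcal T$ and all of the following hold:

- position $r_t$ is drawn at round $t$;
- no position is drawn in the next $n-1$ rounds;
- the counter of this probe stays nonnegative for $n$ rounds.

These conditions depend on independent draws, and the second has probability at least $1-n\gamma H\ge1/2$. Given the past, $E_t$ therefore has probability at least $\gamma p_t/(2r_t)$ whenever $t\in\mathcal T$.

For $t\in\mathcal T$, the $n$ increments have total mean at least $\Delta n/4$. On $\mathcal G$, the event $E_t$ thus ends the epoch with an alarm, so at most one $E_t$ occurs per epoch. By (a), $\sum_tr_t\mathbb 1_{E_t}\le P$ on $\mathcal G$, and this sum never exceeds $KN$. Therefore
$$\frac\gamma2\,\mathbb E\sum_{t\in\mathcal T}p_t\le\mathbb E\sum_tr_t\mathbb 1_{E_t}\le P+4N^{-2}.$$

We have $1/\gamma\le\frac12\sqrt{NH/P}+2nH$ and $H\le K\le N$. Substituting in (4) gives
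$$\mathbb ED\le2\sqrt{NPH}+4f+O(PKn).$$
Adding the three parts proves the theorem, since $\mathcal G^c$ contributes $O(1)$. $\square$

### Proof of Corollary 2

The instances of Theorem 1 satisfy Assumption 3, and $N\ge64PK^2$ for large $N$. This gives the lower bound.

For the upper bound, choose $a>0$ with $\beta-\frac{1+\alpha}2<a<\frac{1-\alpha}4$, and apply Theorem 4 with $\Delta=N^{-a}$. Both $F\Delta N^\beta$ and $PK\Delta^{-2}\log N$ are $o(N^{(1+\alpha)/2})$. $\square$

## Appendix D. Unseparated Setting: Proofs

Fix a stage with $W_s<N$ and condition on everything before it. Then $N\ge4$, $J\ge3$, $s+1\le J$, $\log_2K\le J$ and $m_k\le W_s$. Throughout the stage, $Z\le(20J+1)W_s$.

In every round in which a test is open, the increments of its counters $A$ and $B$ lie in $[-1,1]$. Their conditional means are
$$\frac{\mu_{x,t}-\mu_{y,t}}{3J}\qquad\text{and}\qquad\frac{\mu_{z_t,t}-\mu_{x,t}}{3J}.\tag{5}$$

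Let $\mathcal G$ be the event that, for every test of every scale $j$, both counters always differ from the running sums of (5) by less than $\lambda_j$. By the maximal Azuma–Hoeffding inequality, one counter fails with probability at most $2\exp(-\lambda_j^2/2^{j+1})\le2N^{-6}$. There are at most $2N$ slots, so $\mathbb P(\mathcal G^c)\le8N^{-5}$ and $N\,\mathbb P(\mathcal G^c)\le1/32$.

**Lemma 3.** *If $4^s\ge P$, then $Z$ reaches $20JW_s$ with probability at most $1/4$.*

*Proof.* Let $P_v$ be the number of switches between two arms of the group $v$, and let $P_k$ be the sum of $P_v$ over level $k$. For $k\le s$, two arms share a level-$k$ group with probability $2^{-k}$, so $\mathbb EP_k\le P2^{-k}$. Let $M_k$ be the number of wins at level $k$. Always $M_k\le N$.

*Wins improve the champion.* Work on $\mathcal G$, and let $y_0,y_1,\dots$ be the successive champions of $v$. By (5), the $i$-th winning test contains a round $t_i$ with $\mu_{y_i,t_i}>\mu_{y_{i-1},t_i}$. The rounds $t_i$ increase, because a win closes all tests at $v$.

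Let $a_i$ and $b_i$ be the ranks of $y_{i-1}$ and $y_i$ within $v$ at round $t_i$, with rank 1 the best. Let $d_i$ count the switches within $v$ between $t_i$ and $t_{i+1}$. Then $b_i<a_i$ and $a_{i+1}\le b_i+d_i$. Telescoping, and using $\log_2(1+d)\le d$ for integers $d\ge0$, gives
$$\sum_i(a_i-b_i)\le|v|+P_v,\qquad\sum_i\log_2\frac{a_i}{b_i}\le\log_2K+P_v.\tag{6}$$
The first inequality yields $\mathbb EM_k\le K+P2^{-k}+1$. We use this for $k<s$.

*The last level.* Call a test at a level-$s$ group $v$ *clean* if no two arms of $v$ switch inside its slot. A switch lies in at most one slot per scale, so at most $JP_s$ tests are not clean.

Consider a clean test at $v$. Condition on all the randomness except its challenger $x$, which remains uniform on $v$. Until this test is won, it has no effect on the champions, on the other tests, or on $Z$. Those quantities therefore evolve as in the run from which the test is omitted, whatever $x$ is.

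Replacing $x$ by a better arm of $v$ can only increase $A$ and decrease $B$, round by round, since $X_t=\mathbb 1\{U_t\le\mu_{i_t,t}\}$. Hence the challengers that would win are the top $w$ arms of $v$, for some $w\ge0$.

Let $r$ be the rank of the holder. Call a clean win *improving* if the challenger has rank below $r$, and *halving* if it has rank at most $r/2$. Since
$$\min\{w,r-1\}\le2\min\{w,\lfloor r/2\rfloor\},$$
the expected number of improving wins is at most twice that of halving wins.

On $\mathcal G$, every clean win is improving, and (6) bounds the number of halving wins by $2^sJ+P_s$. Using $P\le4^s$, we get
$$\mathbb EM_s\le(J+2)P2^{-s}+2J2^s+3N\,\mathbb P(\mathcal G^c)\le(3J+3)2^s.$$

Combining the levels, the final value of $Z=\sum_km_kM_k$ satisfies
$$\mathbb EZ\le3K2^s+2J4^s+(3J+3)K2^s\le5JW_s.$$
Markov's inequality completes the proof. $\square$

**Lemma 4.** *Whether or not $4^s\ge P$, the expected regret of the stage is at most $CJ^{11/2}\sqrt{NW_s}+CJ^{5/2}\sqrt{NP}$.*

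*Proof.* We bound the loss of the tests against the leader, and then the regret of the leader.

*Tests.* By (5), the conditional mean of $\mu_{z_t,t}-\mu_{i_t,t}$ equals that of the increment of $A+2B$, summed over the open tests. A test of scale $j$ ends with $A+2B\le7J\lambda_j$. The expected number of such tests is at most $\gamma N2^{-j/2}$. Hence
$$\mathbb E\sum_t(\mu_{z_t,t}-\mu_{i_t,t})\le21J^{5/2}\gamma N=21J^{5/2}\sqrt{NW_s}.$$

*A costly slot has a test that would be won.* Put $h_j=6J^2\lambda_j=18J^{5/2}2^{j/2}$. Call a slot $I$ of scale $j$, starting in this stage, *costly* if the best arm $i^*$ is constant on $I$ and
$$\sum_{t\in I}(\mu_{i^*,t}-\mu_{y_0,t})>h_j,$$
where $y_0$ is the leader at the start of $I$. This property is determined before the slot begins.

Let $v_0\supseteq\dots\supseteq v_{s+1}=\{i^*\}$ be the groups containing $i^*$, and let $y_k$ be the champion of $v_k$ at the start of $I$. Define
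$$g_k(t)=\sum_{u\in I,\ u\le t}(\mu_{i^*,u}-\mu_{y_k,u}).$$

We have $g_{s+1}=0$ and $s+1\le J$. So there is a first round $t^\circ\in I$ at which $g_k-g_{k+1}\ge6J\lambda_j$ for some $k$. Fix such a $k$. Up to round $t^\circ$, all consecutive differences are at most $6J\lambda_j+1$, and so $g_{k+1}\le s(6J\lambda_j+1)$.

The *right test* for $I$ is the one with level $k$ and $u=v_{k+1}$. It is opened with probability at least $\gamma2^{j/2}/(Jm_k)$. Suppose that it is opened and that $\mathcal G$ holds. Since $\mu_{z_t,t}\le\mu_{i^*,t}$, up to round $t^\circ$ we have
$$B<\lambda_j+\frac{s(6J\lambda_j+1)}{3J}\le3J\lambda_j.$$
If the test is still open at round $t^\circ$, then after that round $A>2\lambda_j-\lambda_j$, so it is won. Thus, during $I$, either some test is won at $v_k$, which adds $m_k$ to $Z$, or the stage ends.

*Counting costly slots.* The slots of one scale are disjoint, and the stage ends in at most one of them. Sum $m_k$ over the costly slots of scale $j$ whose right test is opened. This sum is at most $(20J+2)W_s$ on $\mathcal G$ and at most $NW_s$ always, so its mean is at most $21JW_s$. Consequently,
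$$\mathbb E[\text{number of costly slots of scale }j]\le\frac{21J^2W_s}{\gamma2^{j/2}}.$$
Write $h(I)=h_j$ for a slot of scale $j$. Summing over the scales gives
$$\mathbb E\sum_{I\text{ costly}}h(I)\le CJ^{11/2}\sqrt{NW_s}.\tag{7}$$

*The leader.* Cut the stage into segments on which the leader and the best arm are both constant. There are at most $1+Z+P\le22JW_s+P$ segments.

For a slot $I$ inside a segment, the regret of the leader on $I$ is at most
$$h(I)+\sum_{I'\subseteq I,\ I'\text{ costly}}h(I').$$
This is immediate if $I$ is not costly, which covers scale 0. If $I$ is costly, it follows by induction from its two halves, because $2h_{j-1}\le2h_j$.

Partition a segment of length $\ell$ into maximal slots. It has at most two slots of each scale below the largest, and slots of the largest scale are longer than $\gamma^{-2}/2$. The values $h(I)$ of these slots thus sum to at most $CJ^{5/2}(\sqrt\ell+\gamma\ell)$. By the Cauchy–Schwarz inequality, the sum over all segments is at most
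$$CJ^{5/2}\Big(\sqrt{N(22JW_s+P)}+\gamma N\Big).$$
Adding (7) and the loss of the tests proves the lemma. $\square$

### Proof of Theorem 5

A stage with $W_s\ge N$ is the last one and costs at most $N\le\sqrt{NW_s}$. The bound of Lemma 4 therefore holds for every stage, and there are at most $J+1$ stages.

Let $s^*$ be the least $s$ with $4^s\ge P$, so that $W_{s^*}\le4(P+K\sqrt P)$. By Lemma 3, stage $s^*+i$ is reached with probability at most $4^{-i}$. Since $2\le W_{s+1}/W_s\le4$,
$$\sum_s\mathbb P(\text{stage }s\text{ is reached})\sqrt{W_s}\le\sqrt{W_{s^*}}\Big(\sum_{i\ge0}2^{-i/2}+\sum_{i\ge1}2^{-i}\Big)\le C\sqrt{P+K\sqrt P}.$$
Summing Lemma 4 over the stages gives $\overline R_N(\mathfrak U)\le CJ^{11/2}\sqrt{N(P+K\sqrt P)}$. $\square$
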